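# Robust Set Cover with Bounded Frequency: Tight Ratios for Exponentially Many Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study weighted two-stage robust set cover, where the inflation factor may depend on the set but not on the scenario. When any $k$ clients may become active, Feige, Jain, Mahdian and Mirrokni obtained the ratio $O(\log m\log n)$ for $m$ sets and $n$ clients, and $4e/(e-1)$ for vertex cover. Gupta, Nagarajan and Ravi improved the former to $O(\log m+\log n)$. We give ratios that do not depend on $m$ or $n$. Let $f$ be the largest number of sets containing a client, and $\Delta$ the largest size of a set. In the same model we achieve the ratios $f+\epsilon$ and $\Delta$. This gives $2+\epsilon$ for weighted robust vertex cover and $2$ for weighted robust edge cover. We also achieve $O(\log\Delta+\log f/\log\log f)$, even when the scenarios are the independent sets of an arbitrary matroid. Under the Unique Games Conjecture, $f$ cannot be replaced by a smaller constant. For estimating the optimal cost, we prove NP-hardness results that match the ratio $\Delta$ and the term $\log f/\log\log f$.

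## 1 Introduction

A planner often has to buy resources before knowing who will need them, and can make up a shortfall later only at a higher price. *Two-stage robust optimization* asks for the plan whose total cost is smallest in the worst scenario. Dhamdhere, Goyal, Ravi and Singh [6] studied approximation algorithms for such problems with an explicit list of scenarios. Feige, Jain, Mahdian and Mirrokni [10] introduced the model in which every set of at most $k$ clients is a scenario.

The method of [10] combines an $\alpha$-approximation for the adversary's fractional problem with a $\beta$-approximate rounding algorithm for ordinary set cover, and has ratio $2\alpha\beta$. Deriving $\alpha$ from online algorithms gives $O(\log m\log n)$ for set cover, $4e/(e-1)\approx 6.33$ for weighted vertex cover, and an unspecified constant for weighted edge cover. For the last two problems, the ratio $2$ is obtained there only with unit costs. If every client lies in at most $f$ sets, the $O(\log f)$-competitive fractional algorithm (see [3]) leads to the ratio $O(\beta\log f)$, and in particular to $O(f\log f)$.

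Gupta, Nagarajan and Ravi [11] improved the ratio for set cover to $O(\log m+\log n)$. In [12] they treated scenarios given by matroids and more general constraints. Those bounds are proportional to the competitive ratio of an online algorithm, which is $O(\log m\log n)$ for set cover. When *fractional* purchases are allowed, El Housni and Goyal [8] obtained $O(\log m/\log\log m)$ for one budget constraint, and El Housni, Foussoul and Goyal [7] gave bounds for several budgets. For *stochastic* vertex cover, Srinivasan [19] showed that uncertainty costs essentially nothing in the approximation ratio. In this paper we prove the same for the robust model of [10], for every frequency $f$. We also replace the product $2\alpha\beta$ by a sum.

### 1.1 Preliminaries

An instance has a set $\mathcal C$ of $n$ clients and a family $\mathcal R$ of $m$ subsets of $\mathcal C$. A set $r$ costs $c_r$ in the first stage and $d_r\ge c_r$ in the second. Uniform inflation is the case $d=\lambda c$. Each client lies in at least one and at most $f$ sets, and each set has at most $\Delta$ clients.

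We consider two models for the family $\mathcal S$ of scenarios. In the *cardinality model*, $\mathcal S=\{S\subseteq\mathcal C:|S|\le k\}$. In the more general *matroid model*, $\mathcal S$ consists of the independent sets of a matroid, given by an independence oracle. The latter includes the case, mentioned in [10], of separate bounds on disjoint groups of clients.

A solution consists of a first-stage family $A\subseteq \mathcal R$ and a rule that extends $A$ to a cover of any given scenario. Its cost is $c(A)$ plus the largest second-stage cost of an extension. The minimum cost is denoted by $\mathrm{OPT}$. All our algorithms are deterministic, and both of their stages run in polynomial time.

Free sets can be bought at once, and clients in no scenario can be deleted. So we assume that all costs are positive, that every singleton is a scenario, and that $1\le k\le n$. The number $b=\max_i\min_{r\ni i}c_r$ then satisfies $b\le \mathrm{OPT}\le nb$.

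For a nonnegative vector $y$ on sets and a nonnegative vector $z$ on clients, write
$$y[i]=\sum_{r\ni i}y_r,\qquad z(B)=\sum_{i\in B}z_i,\qquad \|z\|=\max_{S\in\mathcal S}z(S).$$
Let $w_i=\min_{r\ni i}d_r$. To *serve $i$ alone* is to buy, in the second stage, a set of cost $w_i$ containing $i$.

A *packing on $U\subseteq\mathcal C$* is a vector $z\ge0$, supported in $U$, with $z(r)\le d_r$ for all $r$. Let $T(U)$ be the maximum of $z(U)$ over packings on $U$ whose support is a scenario. This is the value of the *max-min fractional problem* of [10] on $U$. Fix an optimal first stage $A^*$, let $U^*$ be the set of clients it leaves uncovered, and put $T^*=T(U^*)$. Covering the support of a packing in the second stage costs at least the value of the packing. Hence
$$c(A^*)+T^*\le\mathrm{OPT}.\tag{1}$$

A *$\beta$-rounding algorithm* takes any $B\subseteq\mathcal C$ and returns, in polynomial time, a cover of $B$ whose $c$-cost is at most $\beta$ times that of the best fractional cover. The greedy algorithm has $\beta=H_\Delta\le1+\ln\Delta$, where $H_\Delta$ is the harmonic number [5].

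### 1.2 Our Contribution

In Section 2 we give an $(f+\epsilon)$-approximation in the cardinality model (Theorem 1). For weighted vertex cover this lowers the ratio from $6.33$ to $2+\epsilon$. Ordinary set cover is the special case of very large inflation. So for every fixed $f\ge2$, no constant below $f$ is achievable if the Unique Games Conjecture holds and $\mathrm P\ne\mathrm{NP}$ [15]. A proof of the conjecture has been announced in [16].

In Sections 3 and 4 we turn any $\beta$-rounding algorithm into a robust algorithm (Theorem 2). For every fixed $\epsilon>0$, its ratio is
$$(1+\epsilon)(\beta+L)\ \text{ in the cardinality model},\qquad (1+\epsilon)\big(\sqrt\beta+\sqrt L\big)^2\ \text{ in the matroid model}.$$
Here $L=\ln F/\ln\ln F$, and $F$ is the larger of $f$ and a constant depending on $\epsilon$. With the greedy algorithm both ratios are $O(\log\Delta+\log f/\log\log f)$. (In such expressions, $f$ and $\Delta$ are taken to be at least $16$.) Since $\Delta\le n$ and $f\le m$, this improves the set cover bounds of [10, 11] and the matroid bound of [12].

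In Section 5 we give a $\Delta$-approximation in the cardinality model (Theorem 3), and hence a $2$-approximation for weighted edge cover.

Each algorithm also outputs an upper bound on the cost of its solution, and this bound is within the stated ratio of $\mathrm{OPT}$. In Appendix A we show that estimating $\mathrm{OPT}$ within $\Delta-\epsilon$ is NP-hard. So is estimating it within $(1-\epsilon)\ln f/\ln\ln f$ for large constant $f$, even when $\Delta$ is polylogarithmic in $f$. The related lower bound $\Omega(\log m/\log\log m)$ of [10] rests on a stronger complexity assumption. Ordinary set cover is NP-hard to approximate within $\ln\Delta-O(\ln\ln\Delta)$ [20]. Thus each term of $H_\Delta+L$ has the right leading constant when it dominates. We do not determine the constant when the terms are comparable, or whether $f+\epsilon$ is achievable for all matroids.

Several ingredients come from earlier work. Enumerating a threshold goes back to Bertsimas and Sim [2]. The combination of a fixed fractional cover with individual service, and the dual LP of this combination, appear in [7, 8]. Sampling a scenario from a dual solution is used in [11, 7]. The main new steps are Lemmas 1 and 3. The first rounds an LP without loss on the part of the cost that is proportional to $k$. The second shows that, once $k$ is divided by $f$, the relaxation of the adversary's problem can be rounded with no loss at all. As a result the factor $f$ is paid only once.

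## 2 An LP-rounding algorithm for bounded frequency

This section concerns the cardinality model. The algorithm sets aside an allowance $\theta\ge0$ for each active client, at a total cost of $k\theta$. Call client $i$ *heavy* if $w_i>\theta$, and in that case put $\rho_i=1-\theta/w_i\in(0,1]$. For fixed $\theta$, consider the following linear program, whose value we denote by $\mathrm{LP}(\theta)$.
$$\begin{aligned}\text{minimize}\quad&c\cdot x+d\cdot y\\ \text{subject to}\quad&x[i]+y[i]/\rho_i\ge1\quad\text{for all heavy } i,\\&x,y\ge0.\end{aligned}\tag{2}$$

**Lemma 1** *From a feasible solution $(x,y)$ of (2), one can construct in polynomial time a solution of the robust problem of cost at most $k\theta+f\,(c\cdot x+d\cdot y)$.*

**Proof:** As in Hochbaum's rounding [14], assign each heavy client $i$ to a set $r\ni i$ with $x_r+y_r/\rho_i\ge1/f$. For each set $r$ that receives a client, let $\sigma_r$ be the largest $\rho_i$ among the clients assigned to it. Then $x_r+y_r/\sigma_r\ge1/f$, and so
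$$\min\{c_r,\sigma_rd_r\}\le f\,(x_r+y_r/\sigma_r)\min\{c_r,\sigma_rd_r\}\le f\,(c_rx_r+d_ry_r).\tag{3}$$
Buy $r$ in the first stage if $c_r\le\sigma_rd_r$. Otherwise call $r$ *postponed*.

Given a scenario $S$, serve each of its non-heavy clients alone, at cost at most $\theta$ each. For each postponed $r$, let $S_r$ be the set of clients of $S$ assigned to $r$. Either buy $r$ or serve all clients of $S_r$ alone, whichever is cheaper. Every $i\in S_r$ satisfies $(1-\sigma_r)w_i\le(1-\rho_i)w_i=\theta$. So the payment is at most
$$\min\{d_r,w(S_r)\}\le\sigma_rd_r+(1-\sigma_r)w(S_r)\le\sigma_rd_r+\theta|S_r|.$$
All remaining clients of $S$ were covered in the first stage. The total cost is at most $\theta|S|+\sum_r\min\{c_r,\sigma_rd_r\}$, summed over the sets that received a client. Now apply (3). ■

To compare (2) with the optimum, we define a *certificate for $U$* to be a pair $(y,\phi)$ of nonnegative vectors, on sets and on clients respectively, such that
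$$y[i]+\phi_i/w_i\ge1\quad\text{for all } i\in U.$$
It is *uniform* if all coordinates of $\phi$ equal one number $\theta$. We then write it as $(y,\theta)$, and $\|\phi\|=k\theta$.

**Lemma 2** *Let $s>0$. The minimum of $d\cdot y+k\theta/s$ over uniform certificates for $U$ equals the maximum of $z(U)$ over packings $z$ on $U$ with $\sum_iz_i/w_i\le k/s$.*

**Proof:** The two programs are feasible and dual to each other. The variable $y_r$ gives the constraint $z(r)\le d_r$, and the variable $\theta$ gives the budget constraint. ■

A packing as in Lemma 2 may be spread over many more than $k$ clients. For $s=f$, it can be replaced by a packing on a single scenario with no loss of value.

**Lemma 3** *Given $U$, one can find in polynomial time a packing $z'$ on $U$ with at most $k$ nonzero coordinates, such that $z'(U)\ge z(U)$ for every packing $z$ on $U$ with $\sum_iz_i/w_i\le k/f$. Consequently, $U$ has a uniform certificate with*
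$$f\,d\cdot y+k\theta\le f\,z'(U)\le f\,T(U).$$

**Proof:** Consider the polytope
$$Q=\Big\{z\in\mathbb R_{\ge0}^U:\ z(r)\le d_r\text{ for all }r,\quad\sum_r\frac{z(r)}{d_r}\le k\Big\}.$$
It contains every $z$ as in the statement, because
$$\sum_r\frac{z(r)}{d_r}=\sum_iz_i\sum_{r\ni i}\frac1{d_r}\le f\sum_i\frac{z_i}{w_i}\le k.$$
Let $z'$ be a vertex of $Q$ that maximizes $z'(U)$, and let $S$ be its support. Take the constraints other than nonnegativity that are tight at $z'$, and restrict their coefficient rows to the columns in $S$. Since $z'$ is a vertex, these rows have rank $|S|$.

Let $j$ be the number of sets with $z'(r)=d_r$. Each contributes $1$ to the last constraint of $Q$, so $j\le k$. If $j\le k-1$, there are at most $k$ rows. If $j=k$, every other set has $z'(r)=0$ and is therefore disjoint from $S$. On the columns in $S$, the last constraint is then a linear combination of the $k$ tight set constraints. In both cases $|S|\le k$.

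The last assertion follows from Lemma 2 with $s=f$. ■

**Theorem 1** *In the cardinality model, robust set cover has an $(f+\epsilon)$-approximation algorithm whose running time is polynomial in the input size and in $1/\epsilon$.*

**Proof:** Solve (2) for $\theta=j\epsilon b/k$, where $j=0,1,\dots,\lceil fn/\epsilon\rceil$. Choose the value that minimizes $k\theta+f\cdot\mathrm{LP}(\theta)$, and apply Lemma 1.

By Lemma 3, $U^*$ has a uniform certificate $(y^*,\theta^*)$ with $f\,d\cdot y^*+k\theta^*\le fT^*\le fnb$. So one of the values tried satisfies $\theta^*\le\theta\le\theta^*+\epsilon b/k$. Let $x^*$ be the indicator vector of $A^*$. Then $(x^*,y^*)$ is feasible for (2) at this $\theta$. Indeed, a client outside $U^*$ has $x^*[i]\ge1$, and a heavy client in $U^*$ has $y^*[i]\ge1-\theta^*/w_i\ge\rho_i$. By (1),
$$k\theta+f\cdot\mathrm{LP}(\theta)\le\epsilon b+f\,c(A^*)+fT^*\le(f+\epsilon)\,\mathrm{OPT}.\qquad■$$

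The same lemmas give an $f$-approximation for the *integral* max-min problem, which asks for at most $k$ clients whose cheapest cover is most expensive. Take $c=d$ and $U=\mathcal C$, and output the support of $z'$. Covering it costs at least $z'(\mathcal C)$. Lemma 1, applied with $x=0$ and the certificate of Lemma 3, covers every scenario at cost at most $f z'(\mathcal C)$.

## 3 The max-min problem under a matroid constraint

When $f$ is large we need certificates for other values of $s$. We construct them in the matroid model. Let $P$ be the convex hull of the indicator vectors of the scenarios.

**Lemma 4** *Let $s>0$. The minimum of $d\cdot y+\|\phi\|/s$ over certificates for $U$ equals the maximum of $z(U)$ over packings $z$ on $U$ with $(sz_i/w_i)_{i}\in P$.*

**Proof:** Replace $\|\phi\|$ by a variable $\tau\ge0$, with the constraints $\phi(S)\le\tau$ for $S\in\mathcal S$. The dual program asks for a packing $z$ on $U$ and multipliers $\pi_S\ge0$ with $\sum_S\pi_S\le1/s$ and $z_i/w_i\le\sum_{S\ni i}\pi_S$. Since $\mathcal S$ is closed under taking subsets, such multipliers exist exactly when $(sz_i/w_i)_i\in P$. ■

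We use the following result of Chekuri, Vondrák and Zenklusen [4, Theorem 1.1]. For every $p\in P$ there is a random independent set $S$ such that
$$\Pr[i\in S]=p_i\ \text{ for all } i,\qquad\Pr[J\subseteq S]\le\prod_{j\in J}p_j\ \text{ for all } J\subseteq\mathcal C.\tag{4}$$
After sampling $S$, we discard the clients that lie in an overloaded set, as is done for column-sparse packing programs [1]. This avoids a union bound over all $m$ sets.

**Lemma 5** *Let $s>0$ and $u\ge1$, and suppose that $\xi=f\exp(-s(u\ln u-u+1))<1$. Let $z$ be a packing on $U$ such that the vector with coordinates $p_i=\min\{1,sz_i/w_i\}$ lies in $P$. Then*
$$z(U)\le\frac{u+1/s}{1-\xi}\,T(U).$$

**Proof:** Ignore the clients with $z_i=0$. Draw $S$ as in (4), let $X_i$ be the indicator of $i\in S$, and put $a_i=z_i/p_i$. If $p_i<1$, then $a_i=w_i/s\le d_r/s$ for every $r\ni i$. Call $r$ *overloaded* if $a(S\cap r)>(u+1/s)d_r$.

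Fix a client $i$ and a set $r\ni i$. Define
$$D=\sum_{j\in r:\,p_j=1}\frac{z_j}{d_r},\qquad J=\{j\in r\setminus\{i\}:p_j<1\},\qquad g_j=\frac{sa_j}{d_r}\in[0,1]\quad(j\in J),$$
and let $Y=sD+\sum_{j\in J}g_jX_j$. Then $s\,a(S\cap r)/d_r\le Y+1$, so $r$ can be overloaded only if $Y>su$. Since $z$ is a packing, $\sum_{j\in J}g_jp_j\le s(1-D)$.

For $J'\subseteq J$, applying (4) to $J'\cup\{i\}$ gives $\Pr[J'\subseteq S\mid i\in S]\le\prod_{j\in J'}p_j$. By convexity, $u^{g_jX_j}\le1+(u-1)g_jX_j$. The product of these bounds has nonnegative coefficients. Expanding it, and using $u\le e^{u-1}$, we get
$$\mathbb E[u^Y\mid i\in S]\le u^{sD}\prod_{j\in J}\big(1+(u-1)g_jp_j\big)\le e^{(u-1)sD}\,e^{(u-1)s(1-D)}=e^{(u-1)s}.$$
By Markov's inequality, $\Pr[Y>su\mid i\in S]\le\xi/f$.

Let $S'$ consist of the clients of $S$ that lie in no overloaded set. A union bound over the sets containing $i$ gives $\Pr[i\in S']\ge(1-\xi)p_i$. Hence $\mathbb E[a(S')]\ge(1-\xi)z(U)$. On the other hand, $S'\subseteq U$ is a scenario, and the restriction of $a/(u+1/s)$ to $S'$ is a packing. So $a(S')\le(u+1/s)T(U)$ in every outcome. ■

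We apply this at two scales.

**Lemma 6** *For every $\delta\in(0,1/4]$ there is a constant $F_0$ with the following property. Let $F=\max\{f,F_0\}$ and $L=\ln F/\ln\ln F$, and let $t$ be an integer with $\ln^2F\le2^t\le4\ln^2F$. Then $L\ge1/\delta^2$, and every $U\subseteq\mathcal C$ has certificates $(y',\psi)$ and $(y,\phi)$ with*
$$d\cdot y'+2^{-t}\|\psi\|\le(1+\delta)\,T(U),\tag{5}$$
$$(t/\delta)\,d\cdot y+\|\phi\|\le(1+\delta)L\,T(U).\tag{6}$$
*In the cardinality model, the second certificate can be taken uniform.*

**Proof:** For $s,u,\xi$ as in Lemma 5, Lemmas 4 and 5 give a certificate with
$$d\cdot y+\|\phi\|/s\le\frac{u+1/s}{1-\xi}\,T(U).\tag{7}$$
In the cardinality model $P=\{p\in[0,1]^{\mathcal C}:\sum_ip_i\le k\}$. So Lemma 5 also applies to the packings of Lemma 2, and we get a uniform certificate satisfying (7). The limits below are for $F\to\infty$ with $\delta$ fixed, and we use $f\le F$.

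For (5), take $s=2^t$ and $u=1+\delta/2$. Then $1/s\to0$ and $\xi\le F\exp(-\Omega(\ln^2F))\to0$. So the factor in (7) is eventually at most $1+\delta$.

For (6), take $s=t/\delta=\Theta(\ln\ln F)$ and $u=(1+\delta/2)L/s$. Then $\ln u=(1-o(1))\ln\ln F$, and
$$s(u\ln u-u+1)\ge(1+\delta/2)L(\ln u-1)=(1+\delta/2-o(1))\ln F.$$
Again $\xi\to0$. After multiplying (7) by $s$, the factor is $((1+\delta/2)L+1)/(1-\xi)$, which is eventually at most $(1+\delta)L$. Finally, $L\to\infty$. ■

## 4 An additive bound for robust set cover

The two certificates have different roles. The fractional cover in (5) is cheap enough to be rounded in the first stage at a loss of $\beta$. For the clients that it leaves behind, serving everyone alone is too expensive by only a factor $O(\ln^2F)$. The cover in (6) therefore needs to be scaled by only $t=O(\ln\ln F)$ in the second stage. For that stage we use randomized rounding followed by repair (see [18]).

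**Lemma 7** *Given a certificate $(y,\phi)$ for $B$, a positive integer $t$ and a scenario $S\subseteq B$, one can cover $S$ in polynomial time at second-stage cost at most $t\,d\cdot y+\|\phi\|+2^{-t}w(S)$.*

**Proof:** Buy each set $r$ independently with probability $\min\{1,ty_r\}$, and serve each missed client of $S$ alone. Let $v=\min\{1,y[i]\}$. By convexity, client $i$ is missed with probability at most
$$e^{-tv}\le(1-v)+ve^{-t}\le\phi_i/w_i+2^{-t}.$$
So the cost of the sampled sets, plus the sum of $w_i$ over the missed clients, satisfies the bound in expectation. The conditional expectations of this quantity are explicit sums of products. We can therefore fix the choices one at a time without increasing it. ■

**Theorem 2** *Fix $\epsilon\in(0,1]$, and let $L$ be as in Lemma 6 for $\delta=\epsilon/4$. Given a $\beta$-rounding algorithm, robust set cover can be approximated in polynomial time within*

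*(a) $(1+\epsilon)(\sqrt\beta+\sqrt L)^2$ in the matroid model;*

*(b) $(1+\epsilon)(\beta+L)$ in the cardinality model.*

*In particular, both models admit an $O(\log\Delta+\log f/\log\log f)$-approximation.*

**Proof:** Let $t$ be as in Lemma 6, and let $(y',\psi^*)$ and $(y^*,\phi^*)$ be certificates for $U^*$ that satisfy (5) and (6). Let $x^*$ be the sum of $y'$ and the indicator vector of $A^*$. Since $c\le d$, inequalities (1) and (5) give
$$c\cdot x^*\le(1+\delta)\mathrm{OPT},\qquad2^{-t}\|\psi^*\|\le(1+\delta)\mathrm{OPT}.\tag{8}$$

(a) The minimum of $\beta/(1-\eta)+L/\eta$ over $\eta\in(0,1)$ is $(\sqrt\beta+\sqrt L)^2$. Choose a rational $\eta$ that attains it within a factor $1+\delta$, and solve the following program in nonnegative variables.
$$\begin{aligned}\text{minimize}\quad&\frac\beta{1-\eta}\,c\cdot x+\frac1\eta\Big(t\,d\cdot y+\|\phi\|+2^{-t}\|\psi\|\Big)\\ \text{subject to}\quad&x[i]+\psi_i/w_i\ge1&&\text{for all }i,\\&x[i]+y[i]+\phi_i/w_i\ge1&&\text{for all }i.\end{aligned}$$
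This is a linear program whose constraints for the two norms are separated by the matroid greedy algorithm. The ellipsoid method solves it in polynomial time.

Let $B=\{i:x[i]<1-\eta\}$. The vector $x/(1-\eta)$ fractionally covers $\mathcal C\setminus B$. So we can cover these clients in the first stage at cost at most $\beta\,c\cdot x/(1-\eta)$. The pair $(y/\eta,\phi/\eta)$ is a certificate for $B$, and $w_i\le\psi_i/\eta$ for $i\in B$. In scenario $S$, apply Lemma 7 to $S\cap B$. The total cost is at most the value of the program.

The point $(x^*,y^*,\phi^*,\psi^*)$ is feasible. By (6) and (8), its value is at most
$$(1+\delta)\Big(\frac\beta{1-\eta}+\frac{L+1}\eta\Big)\mathrm{OPT}\le(1+\delta)^3\big(\sqrt\beta+\sqrt L\big)^2\,\mathrm{OPT},$$
and $(1+\delta)^3\le1+4\delta=1+\epsilon$.

(b) Here we enumerate the allowance, so that it need not be scaled. For each $\theta=j\delta b/k$ with $j=0,1,\dots,\lceil2Ln/\delta\rceil$, define heavy clients and $\rho_i$ as in Section 2. Solve the following program in nonnegative variables, and keep the $\theta$ of smallest value.
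$$\begin{aligned}\text{minimize}\quad&k\theta+\frac\beta{1-\delta}\,c\cdot x+\frac1\delta\Big(t\,d\cdot y+2^{-t}\|\psi\|\Big)\\ \text{subject to}\quad&x[i]+\psi_i/w_i\ge1&&\text{for all }i,\\&x[i]+y[i]/\rho_i\ge1&&\text{for all heavy }i.\end{aligned}$$
Let $B=\{i:x[i]<1-\delta\}$. A heavy client in $B$ has $y[i]/\delta\ge\rho_i=1-\theta/w_i$, and a non-heavy client has $\theta/w_i\ge1$. So $(y/\delta,\theta)$ is a uniform certificate for $B$. Also $w_i\le\psi_i/\delta$ on $B$. Rounding as in (a) gives a solution whose cost is at most the value of the program.

Take $(y^*,\phi^*)$ uniform, with common coordinate $\theta^*$. By (6), $k\theta^*\le2Lnb$, so some value tried satisfies $\theta^*\le\theta\le\theta^*+\delta b/k$. For this $\theta$, the point $(x^*,y^*,\psi^*)$ is feasible. By (6) and (8), its value is at most
$$\Big(\delta+\frac{1+\delta}{1-\delta}\,\beta+(1+\delta)L+\frac{1+\delta}\delta\Big)\mathrm{OPT}\le(1+4\delta)(\beta+L)\,\mathrm{OPT},$$
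where we used $\beta\ge1$, $1/\delta\le\delta L$ and $\delta\le1/4$.

The last assertion follows by taking $\epsilon=1$ and $\beta=H_\Delta$. ■

## 5 Small sets and weighted edge cover

For small $\Delta$, it suffices to serve all second-stage clients alone. We use Chvátal's bound [5] in its set-by-set form: the greedy cover costs at most $\sum_rH_{|r|}c_rx_r$ for every fractional cover $x$. For each $\theta\in\{0\}\cup\{w_i:i\in\mathcal C\}$, the algorithm does the following.

1. For each client $i$, add an auxiliary set $\{i\}$ of cost $(w_i-\theta)^+=\max\{0,w_i-\theta\}$. The original sets keep the costs $c_r$.
2. Cover $\mathcal C$ greedily, and let $G(\theta)$ be the cost of this cover.

It then takes the $\theta$ that minimizes $k\theta+G(\theta)$, and buys the original sets of that cover in the first stage. Uncovered active clients are served alone.

**Theorem 3** *In the cardinality model, the above algorithm is a $\Delta$-approximation. In particular, weighted robust edge cover has a $2$-approximation.*

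**Proof:** A client left uncovered has its auxiliary set in the greedy cover, and $w_i\le\theta+(w_i-\theta)^+$. So the solution costs at most $k\theta+G(\theta)$.

Let $S$ consist of the $\min\{k,|U^*|\}$ clients of $U^*$ with the largest $w_i$. Consider $\theta=\min_{i\in S}w_i$ if $|S|=k$, and $\theta=0$ otherwise. The family $A^*$ and the auxiliary sets of the clients in $U^*$ form a cover. Hence
$$k\theta+G(\theta)\le H_\Delta\,c(A^*)+k\theta+\sum_{i\in U^*}(w_i-\theta)^+=H_\Delta\,c(A^*)+w(S).$$
The restriction of $w/\Delta$ to $S$ is a packing, so $w(S)\le\Delta T^*$. The result follows from $H_\Delta\le\Delta$ and (1). ■

## A Hardness for bounded set size and frequency

The results of this appendix concern estimating $\mathrm{OPT}$. We make no claim here about algorithms that output a plan without a bound on its cost. We work in the cardinality model with $c_r=d_r=1$. Then $\mathrm{OPT}$ is the largest number of sets needed to cover a scenario.

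A *label cover* instance is a bipartite graph with $N$ edges, a label set $\Sigma_v$ for each vertex $v$, and a set of permitted label pairs for each edge. Parallel repetition [17], applied to bounded-occurrence 3SAT [9, Section 2], gives the following. There is an absolute constant $C$ such that, for every fixed $\gamma\in(0,1/2]$, it is NP-hard to distinguish two cases, even when all degrees and all label sets have size at most $q=\lfloor\gamma^{-C}\rfloor$.

*Yes instances.* Some labeling satisfies all edges.

*No instances.* Every labeling satisfies at most $\gamma N$ edges.

The gadget in part (b) below resembles the one used by Hazan, Safra and Schwartz [13] for set packing.

**Theorem 4** *Fix $\epsilon\in(0,1)$. In the cardinality model with unit costs, it is NP-hard to estimate $\mathrm{OPT}$*

*(a) within $\Delta-\epsilon$ on instances with sets of size at most $\Delta$, for every fixed $\Delta\ge2$;*

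*(b) within $(1-\epsilon)\ln f/\ln\ln f$ on instances with frequency at most $f$ and sets of size $(\ln f)^{O(1)}$, for every sufficiently large fixed $f$.*

**Proof:** Create a client for each edge and each permitted pair of that edge, and put $k=N$. A client is *at $v$* if its edge is incident to $v$. In both constructions, each set will consist of clients at one vertex $v$. Moreover, two clients of the set with the same label at $v$ will have the same edge.

In a yes instance, take the $N$ clients that agree with a satisfying labeling. No set contains two of them, so $\mathrm{OPT}=N$.

For no instances we use the following fact.

$(*)$ If every vertex has a list of at most $J$ labels, then at most $J^2\gamma N$ clients have both labels in the lists.

To see this, label each vertex at random from its list, or arbitrarily if the list is empty. Each such client agrees with the labeling with probability at least $1/J^2$. The number of agreeing clients equals the number of satisfied edges, which is at most $\gamma N$.

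(a) Take $\gamma=\epsilon/\Delta^4$. For each $v$, include every nonempty set of at most $\Delta$ clients at $v$ whose labels at $v$ are distinct. Given a scenario of a no instance, buy sets that contain $\Delta$ uncovered active clients for as long as possible. This takes at most $N/\Delta$ sets. The remaining clients use fewer than $\Delta$ labels at each vertex, so by $(*)$ there are at most $\Delta^2\gamma N$ of them. Hence $\mathrm{OPT}\le(1+\epsilon/\Delta)N/\Delta$, and the gap exceeds $\Delta-\epsilon$.

(b) Fix $\mu=\epsilon/40$. Let $K\ge1/\mu$ be a multiple of $6$, and take $\gamma=\mu/K^3$. Then $q\le K^{4C}$.

*The sets.* Let $E_v$ be the set of edges at $v$, and let $D_v=|E_v|$, which we may assume positive. A *cell* at $v$ is a pair $(e,a)\in E_v\times\Sigma_v$. It holds the clients with edge $e$ and label $a$ at $v$. A function $g:\Sigma_v\to E_v$ *hits* the cells $(g(a),a)$. It defines the set of all clients held by these cells. This set has the property required above, and has size at most $q^2$.

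For $j\in\{1,2,3\}$, call a collection $W$ of cells at $v$ *$j$-spread* if, after deleting the cells of any $K/j$ or fewer labels, at least $\mu D_v/K^{j-1}$ cells remain. We claim that a uniformly random $g$ hits at least $K/j$ cells of a $j$-spread $W$ with probability at least $p=(\mu/2K)^K$.

Sort the labels in decreasing order of their number of cells in $W$, and deal them cyclically into $K/j$ groups. Each label dealt in one round has at least as many cells as any label dealt in the next. So the number of cells in each group is at least $j/K$ times the number of cells whose labels are dealt after the first round. This is at least $\mu D_v/K^j$. Thus $g$ hits a cell of a given group with probability at least $1-e^{-\mu/K^j}\ge\mu/(2K^j)$. These events are independent for different groups, and $(\mu/2K^j)^{K/j}\ge p$. This proves the claim.

There are at most $3\cdot2^{q^2}$ pairs $(W,j)$. By a union bound, there is a family of at most $M=\lceil(q^2+2)/p\rceil$ functions such that, for every $j$ and every $j$-spread $W$, some member hits at least $K/j$ cells of $W$. All parameters are constants, so exhaustive search finds such a family. Add the $D_v$ constant functions, so that every cell is hit. The sets at $v$ are those defined by these functions. Every client lies in at most $f_K=2(M+q)$ sets, and $\ln f_K=(1+o(1))K\ln K$ as $K\to\infty$.

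*No instances.* Fix a scenario. First buy sets that contain at least $K$ uncovered active clients, for as long as possible. This takes at most $N/K$ sets. Let $R_1$ be the set of remaining active clients. At each vertex $v$ the following hold, since otherwise another set could be bought:

- every cell holds fewer than $K$ clients of $R_1$;
- the cells that hold at least one client of $R_1$ are not $1$-spread;
- the cells that hold at least two clients of $R_1$ are not $2$-spread.

So there is a list of at most $2K$ labels at $v$, outside which there are at most $\mu D_v+K\cdot\mu D_v/K=2\mu D_v$ clients of $R_1$ at $v$. Since $\sum_vD_v=2N$, fact $(*)$ gives
$$|R_1|\le4\mu N+4K^2\gamma N\le5\mu N.$$

Next buy sets that contain at least $K/3$ uncovered active clients, for as long as possible. This takes at most $15\mu N/K$ sets. Let $R_2\subseteq R_1$ be what remains. At each $v$, the cells that hold a client of $R_2$ are not $3$-spread. So outside a list of at most $K/3$ labels, there are at most $K\cdot\mu D_v/K^2$ clients of $R_2$ at $v$. By $(*)$,
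$$|R_2|\le2\mu N/K+K^2\gamma N=3\mu N/K.$$
Covering these clients one by one, we obtain $\mathrm{OPT}\le(1+18\mu)N/K$.

Given a large $f$, choose the largest admissible $K$ with $f_K\le f$. Then $K=(1+o(1))\ln f/\ln\ln f$, and the sets have size at most $K^{8C}=(\ln f)^{O(1)}$. The gap $K/(1+18\mu)$ exceeds $(1-\epsilon)\ln f/\ln\ln f$ once $f$ is large enough. ■
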